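# Deterministic Near-Linear Algorithms for Pseudoarboricity and Flows in Moderately Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudoarboricity of a graph equals $\lceil d^*\rceil$, where $d^*$ is the largest edges-to-vertices ratio of a subgraph. We show that for every fixed $\epsilon>0$, an optimal pseudoforest partition and a densest subgraph of a simple graph with $d^*\ge |V|^{\epsilon}$ can be computed deterministically in $\tilde{\mathcal O}(|E|)$ time. More generally, we compute exact maximum flows and minimum-cost flows with polynomially bounded integer data deterministically in $\tilde{\mathcal O}(|E|+|V|^{1+\epsilon})$ time. The exponent of the hidden polylogarithmic factor depends on $\epsilon$. The known deterministic bound is $|E|^{1+o(1)}$, and the recent near-linear flow algorithm, which also covers sparse graphs, is randomized. Our bounds rest on a deterministic compression of dense graphs into stars, and on a recursion that passes only a subpolynomial fraction of the work to an almost-linear flow data structure.

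## 1 Introduction

**1.1 Preliminaries and Problem Definition.** For a simple graph $G=(V,E)$ without isolated vertices, let $d^*$ be the maximum of $|E_H|/|V_H|$ over all nonempty subgraphs $(V_H,E_H)$. A subgraph attaining it is a *densest subgraph*. A *pseudoforest* is a graph with at most one cycle per component. The *pseudoarboricity* is the least number of pseudoforests that partition $E$. It equals $\lceil d^*\rceil$ [1], which is also the smallest maximum indegree of an orientation of $G$ (see [2]).

These problems are solved with network flows. We write $n=|V|$ and $m=|E|$ for graphs and networks alike, allow parallel arcs, and assume $m\le n^{\mathcal O(1)}$. The notation $\tilde{\mathcal O}$ hides powers of $\log n$. Hidden constants and exponents may depend on $\epsilon$ and on the degree of the polynomial that bounds the input.

**1.2 Related Work**

*Pseudoarboricity and the Densest Subgraph.* Goldberg [3] finds a densest subgraph with $\mathcal O(\log n)$ maximum flows. Blumenstock [2] computes the pseudoarboricity in $\mathcal O(m^{3/2}\sqrt{\log\log d^*})$ time, with better bounds in several ranges of $d^*$. For the largest values of $d^*$, he first makes the graph dense by preprocessing and then runs an algorithm that is faster on dense graphs. We follow the same plan for all $d^*\ge n^{\epsilon}$. If an approximation suffices, linear time is possible [4].

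*Network Flows.* Van den Brand et al. [5] solve minimum-cost flow in $\tilde{\mathcal O}(m+n^{3/2})$ time, and Chen et al. [6] in $m^{1+o(1)}$ time. A recent preprint [7] reaches $\tilde{\mathcal O}(m)$ expected time. All three algorithms are randomized. A deterministic $m^{1+o(1)}$ algorithm was given in [8]. The overhead was later reduced to $\exp(\mathcal O(\log^{5/6}m\log\log m))$ by means of a data structure for minimum-ratio cuts [9].

*Techniques.* We use that data structure and the deterministic expander decomposition of Chuzhoy et al. [10] as black boxes, and we borrow several ideas. Our bottom level adapts the descent along cuts in [9] and in Li and Wice [11]. Replacing the edges at a vertex by an expander is the idea of derandomized squaring [12]. Robust interior point methods [13, 5] exploit the fact that few coordinates change during a short step along a central path. Replacing edge terms by tangents also occurs in [7], and modelling an expander by a star is standard.

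**1.3 Contributions**

- We replace any graph by stars with $\tilde{\mathcal O}(n)$ edges in total and polylogarithmic distortion, deterministically and in $\tilde{\mathcal O}(m+n^{1+\epsilon})$ time (Section 3).
- We minimize a barrier function by a recursion of depth $\mathcal O(\log\log n)$, in which the total number of arcs on a level falls doubly exponentially with the depth (Section 4).
- We derive the following theorems (Sections 5 and 6). Table 1 compares them with earlier bounds.

THEOREM 1.1. *Fix $\epsilon>0$. In a directed network with integer capacities, costs and supplies of absolute value $n^{\mathcal O(1)}$, a maximum flow or a minimum-cost flow can be computed deterministically in $\tilde{\mathcal O}(m+n^{1+\epsilon})$ time.*

This includes maximum bipartite matching, and the almost unit capacity networks of [2].

THEOREM 1.2. *Fix $\epsilon>0$. A densest subgraph of a simple graph and a partition of its edges into $\lceil d^*\rceil$ pseudoforests can be computed deterministically in $\tilde{\mathcal O}(m+(m/d^*)^{1+\epsilon})$ time. This is $\tilde{\mathcal O}(m)$ if $d^*\ge n^{\epsilon}$.*

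Table 1: Runtime bounds for the pseudoarboricity problem.

| Bound for $d^*$ | Runtime | Deterministic | Source |
|---|---|---|---|
| – | $\mathcal O(m^{3/2}\sqrt{\log\log d^*})$ | yes | [2] |
| – | $m^{1+o(1)}$ | yes | via [8, 9] |
| – | $\tilde{\mathcal O}(m)$ expected | no | via [7] |
| $\ge n^{\epsilon}$ | $\tilde{\mathcal O}(m)$ | yes | Theorem 1.2 |

## 2 Inequalities and Known Tools

Let $h(x):=\min(x^2,|x|)$. By distinguishing arguments below and above one, we obtain

$$h(a+b)\le 2h(a)+2h(b),\qquad h(ca)\le c^2h(a)\quad(c\ge1),\tag{2.1}$$

$$r|x|\le r^2/\tau+\tau h(x)\qquad(0\le r\le\tau,\ \tau>0).\tag{2.2}$$

For a multiset $Y$ of edges, possibly with loops, and a vector $x$ on the vertices, define

$$\mathcal E_Y(x):=\sum_{uv\in Y}h(x_u-x_v),\qquad \mathcal S_Y(x):=\min_{z\in\mathbb R}\sum_{uv\in Y}\big(h(x_u-z)+h(x_v-z)\big).$$

Thus $\mathcal S_Y$ is the value of a star whose hub is placed optimally. An optimal $z$ exists between the smallest and the largest entry of $x$.

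A graph is a *$\phi$-expander* if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. The following Cheeger-type inequality is proved in Appendix A.

LEMMA 2.1. *If $Y$ is the edge set of a $\phi$-expander with $\phi\le1$, then $\mathcal S_Y\le16\phi^{-2}\mathcal E_Y$.*

THEOREM 2.1. (CHUZHOY ET AL. [10]) *Both of the following can be done deterministically.*

*(a) For an absolute constant $c$ and any $N$, construct in $\mathcal O(N)$ time a graph on $N$ vertices with maximum degree at most $c$, in which at least $|S|/c$ edges leave every set $S$ of at most $N/2$ vertices.*

*(b) For fixed $\epsilon,\beta>0$, partition the vertices of a loopless multigraph with $N$ edges in $\tilde{\mathcal O}(N^{1+\epsilon})$ time, such that at most $\beta N$ edges join different parts and every part induces a $\phi$-expander with $1/\phi=\tilde{\mathcal O}(1)$.*

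THEOREM 2.2. (VAN DEN BRAND ET AL. [9, THEOREM 5.4], SEE [11, THEOREM 13]) *For some $\alpha=n^{o(1)}$, there is a deterministic data structure for the following task. It stores an undirected graph of size $n^{\mathcal O(1)}$, edge capacities, vertex potentials, and a vertex vector $\tilde g$ with sum zero. Capacities, their inverses and $\tilde g$ are bounded by $2^{\tilde{\mathcal O}(1)}$. One may insert and delete edges, move an amount of $\tilde g$ between two vertices, and read a potential.*

*The structure maintains an implicit vertex set $X$, the number $\tilde g(X)\le0$, and a positive number $\bar u\ge\operatorname{cap}(\partial X)$ with*

$$\frac{\tilde g(X)}{\bar u}\le\frac1\alpha\min_{X'}\frac{\tilde g(X')}{\operatorname{cap}(\partial X')}.$$

*A toggle adds a chosen $\sigma\in(0,1/\bar u]$ to the potentials in $X$. It returns a set containing every edge whose capacity times potential difference has changed by at least one since the edge was inserted or last returned. Operations take $\tilde{\mathcal O}(\alpha)$ amortized time, and amortized $\alpha$ edges are returned per toggle.*

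## 3 Replacing a Graph by Stars

Running Theorem 2.1(b) on the input graph would take $m^{1+\epsilon}$ time. We arrange to run it only on graphs with slightly more than $n$ edges.

THEOREM 3.1. *Fix $\epsilon>0$. The edge set $E$ of a multigraph on at most $n$ vertices can be partitioned deterministically, in $\tilde{\mathcal O}(|E|+n^{1+\epsilon})$ time, into pieces $Y$ such that every vertex meets $\mathcal O(\log n)$ pieces and*

$$\sum_Y\mathcal S_Y(x)\le Q\,\mathcal E_E(x)\quad\text{for all }x,\qquad Q=\tilde{\mathcal O}(1).\tag{3.1}$$

We call such a partition a *star cover*. We first cover most of the edges by vertex-disjoint pieces.

LEMMA 3.1. *Fix $\epsilon,\beta\in(0,1)$ and an integer $d\ge0$, and let $2\le k\le n$. In a multigraph with loops on at most $k^d$ vertices, one can deterministically find vertex-disjoint edge sets that satisfy (3.1) and miss at most $\beta|E|$ edges, in $\tilde{\mathcal O}(|E|+k^{(d+1)(1+\epsilon)})$ time.*

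*Proof.* We use induction on $d$. For $d=0$, all edges are loops at one vertex and form a piece with $\mathcal S_Y=0$. Let $d\ge1$ and $E\neq\emptyset$.

*Smaller instances.* Orient the edges arbitrarily, and split the vertices into $k$ groups of size at most $k^{d-1}$. Let $E_i$ consist of the edges with tail in group $i$. A *bundle* is the set of edges of $E_i$ with a given head.

For every bundle, build the graph of Theorem 2.1(a) with the members of the bundle as its vertices, and add a loop at each member. Then map every member to its tail. The bundles of $E_i$ yield a multigraph $E_i'$ on group $i$ with $\mathcal O(|E_i|)$ edges. Two members of a bundle share their head, so (2.1) gives

$$\mathcal E_{E_i'}\le2c\,\mathcal E_{E_i}.$$

Apply the induction hypothesis to each $E_i'$ with a small constant $\beta'$, and let $Q'$ be the resulting factor.

*Overlapping pieces.* Delete the missed edges from the graph of each bundle and choose a largest remaining component. Call a member *good* if it lies in this component and its loop was not missed. Every other component contains at most half of the bundle. By expansion, the number of members that are not good is therefore at most $2c+1$ times the number of missed edges. For small enough $\beta'$, all but $\beta|E|/4$ edges of $E$ are good.

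For each recursively obtained piece $Y'$, let $Y\subseteq E$ consist of the good edges whose loops lie in $Y'$. The pieces of $E_i'$ are vertex-disjoint, so all good members of a bundle belong to the same set $Y$. Hence a vertex meets at most $k+1$ sets $Y$: one as a tail, and one per group as a head.

For an edge with tail $u$ and head $v$, we have $h(x_v-z)\le2h(x_u-z)+2h(x_u-x_v)$. Thus $\mathcal S_Y\le2\mathcal S_{Y'}+2\mathcal E_Y$, and

$$\sum_Y\mathcal S_Y\le(4cQ'+2)\,\mathcal E_E.\tag{3.2}$$

*Disjoint pieces.* Put $N=(k+1)k^d$ and $\tau=\beta|E|/(4N)$. Form a multigraph $H$ with one hub for each $Y$, joined to each vertex $v$ by $\lfloor\deg_Y(v)/\tau\rfloor$ parallel edges. It has at most $2|E|/\tau=\mathcal O(k^{d+1})$ edges. Apply Theorem 2.1(b) to $H$ with parameter $\beta/8$.

Keep an edge of $Y$ if both ends are adjacent to the hub of $Y$ and lie in its part. Pairs $(v,Y)$ with $\deg_Y(v)<\tau$ cause a loss of at most $\tau N=\beta|E|/4$ edges. For the other pairs, $\deg_Y(v)$ is at most $2\tau$ times the multiplicity in $H$. They cause a loss of at most $2\tau\cdot(\beta/8)\cdot2|E|/\tau=\beta|E|/2$ edges.

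The kept edges within each part form an output piece. To verify (3.1), extend $x$ to each hub by an optimal $z$ for $\mathcal S_Y(x)$. By Lemma 2.1, the values $\mathcal S$ of the output pieces sum to at most

$$2\tau\cdot16\phi^{-2}\mathcal E_H(x)\le32\phi^{-2}\sum_Y\mathcal S_Y(x).$$

Now apply (3.2). The recursive instances have $\mathcal O(|E|)$ edges in total, and $d$ is constant, so the time bound follows. □

*Proof (Theorem 3.1).* Apply Lemma 3.1 with $\beta=1/2$, exponent $\epsilon/2$, a sufficiently large constant $d$, and $k=\lceil n^{1/d}\rceil$. Repeat on the missed edges $\mathcal O(\log n)$ times and add the inequalities. □

## 4 Minimizing a Barrier Function

**4.1 Terms.** A *position* $y$ assigns a real number to every node. All our functions are invariant under a common shift, and we normalize the current position to be zero at a fixed vertex.

A *term* $t$ consists of an ordered pair $(u,v)$ of distinct nodes, a weight $w_t>0$, a center $c_t$, and a base width $\lambda_t^0$ that is a power of two. Its *stretch* is $s_t=y_v-y_u$. Its *width* at stretch $s$ is

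$$\lambda_t(s):=\lambda_t^0+|s-c_t|,$$

and $\bar\lambda_t(s)$ is this number rounded down to a power of two. Its *curvature* is $\kappa_t(s):=w_t/\bar\lambda_t(s)^2$. Given an *anchor* $a$, its *force* and *energy* are

$$D_t'(s,a):=\int_a^s\kappa_t(x)\,dx,\qquad D_t(s,a):=\int_a^sD_t'(x,a)\,dx.$$

We also write $D_t(y,\bar y)$ when the stretch and the anchor come from positions $y$ and $\bar y$. The energy is convex and nonnegative, and it vanishes at the anchor together with the force. Changing the anchor changes it by an affine function. The following estimates are proved in Appendix A.

LEMMA 4.1. *Let $x=(s-a)/\lambda_t(a)$.*

*(a) $D_t(s,a)\ge w_th(x)/4$.*

*(b) If $|x|\le1/2$, then $\kappa_t(s)\le16w_t/\lambda_t(a)^2$.*

*(c) If $a=c_t$, then $|D_t'(s,a)|\le2w_t\min(|x|,1)/\lambda_t^0$ and $0<2w_t/\lambda_t^0-|D_t'(s,a)|\le4w_t/\lambda_t(s)$.*

THEOREM 4.1. *Let $m$ terms of weight one, called arcs, form a connected graph on $n$ vertices. Let*

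$$\Phi(y)=\langle g,y-y^0\rangle+\sum_eD_e(y,y^0),$$

*where $g$ has sum zero and all data are dyadic numbers with $\tilde{\mathcal O}(1)$ bits. Suppose that a given polynomial in $n$ bounds $g$, the centers, the base widths, their inverses, and all normalized positions with $\Phi(y)\le0$. Put $W=-\min\Phi$. For fixed $\epsilon,c>0$, a position with $\Phi(y)\le0$ and $\|\nabla\Phi(y)\|_1\le n^{-c}$ can be found deterministically in $\tilde{\mathcal O}(m+W+n^{1+\epsilon})$ time.*

**4.2 The Algorithm.** A call of the algorithm applies the linear part of its function in many small increments. After each increment it replaces its arcs by tangents and stars and recurses. An arc is put back into the recursive problem only when one of its ends has moved noticeably relative to the hub of its star.

Let $J$ be the least positive integer with $2^{2^J}\ge\alpha^4$. Then $2^{2^J}=n^{o(1)}$ and $J=\mathcal O(\log\log n)$. For the levels $j=0,\dots,J$, set

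$$k_j=2^{2^j}\ \ (j<J),\qquad k_J=2,\qquad b_j=\frac18+\frac j{8J},\qquad\zeta_j=R^{-4^{j+1}}.$$

The bound $R=n^{\mathcal O(1)}$ is fixed after Lemma 4.4. Note that $\log(1/\zeta_j)=\tilde{\mathcal O}(1)$. We also use a constant $C\ge1$ and a number $\eta=\Theta(1/Q)$ with $\eta\le1/2$, both powers of two, and a number $T=\tilde{\mathcal O}(1)$. They are fixed in Lemmas 4.3 and 4.5.

A *call* on level $j$ starts at the current position $y^0$. It receives a vector $g$ with sum zero and a list of terms anchored at $y^0$. The list may grow during the call. With $A(y)$ denoting the total energy of the current list, define

$$F_\theta(y):=(1-\theta)\langle g,y-y^0\rangle+A(y),\qquad F:=F_0.$$

The single call on level 0 has $F=\Phi$.

The call starts with $\theta=1$, where $\nabla F_\theta(y^0)=0$. It halves $\theta$ until $\theta\le\zeta_j/(2R)$, and it divides each halving into $k_j$ equal decrements. Each decrement is followed by a *stage*, which approximately minimizes $F_\theta$. There are $\tilde{\mathcal O}(k_j)$ stages.

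On a level $j<J$, a stage consists of $T$ *rounds*. Rounds create terms called *tethers*, and the *displacement* of a tether is $p_t:=(s_t-c_t)/\lambda_t^0$. A round has four steps.

1. Release, as described below, every unreleased tether in the list with $|p_t|\ge b_j$.
2. Group the arcs in the list by their current rounded width $\lambda=\bar\lambda_e(s_e)$, and compute a star cover of each group. For each piece $Y$, create a hub node at position 0. Join it to each vertex $v$ of $Y$ by a tether with weight $C\eta^2\deg_Y(v)$ and base width $\eta\lambda$, centered at its current stretch. This tether *holds* the arcs of $Y$ at $v$. Mark all these arcs as *frozen* for this round.
3. Make a call on level $j+1$. Its vector is the current gradient of $F_\theta$, with zeros at the new hubs. Its list consists of the new tethers and all terms of the present list other than arcs, anchored at the current position.
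4. When that call returns, discard the hubs and tethers of Step 2 and their twins. Keep the new positions of the other nodes.

A tether is *released* at most once, as follows. Suppose it was created by a round on level $i$. We make a *twin*, which is a copy of the tether centered at its current stretch. The twin, and all arcs held by the tether that are still frozen for that round, are added to the lists of all running calls on levels greater than $i$. They are anchored at the current position, and the arcs lose their mark. The tether stays in the lists. Twins hold no arcs and are never released.

Two consequences will be used throughout. A release changes no value or gradient at the current position, and it can only increase a function elsewhere. Also, the terms of every call form a connected graph.

Level $J$ is handled by the following lemma, proved in Appendix B.

LEMMA 4.2. *A stage on level $J$ can be carried out by moves and releases such that:*

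*(a) every move decreases $F_\theta$;*

*(b) a tether is released only when $|p_t|\ge b_J=1/4$, and $|p_t|\le1/2$ holds up to and including its release;*

*(c) the stage ends with $\|\nabla F_\theta\|_1\le\zeta_J/2$ after $\tilde{\mathcal O}(\alpha^4(N+\pi))$ time, where $N$ is the final length of the list and $\pi$ is the decrease of $F_\theta$.*

All changes of position take place on level $J$. Hence, on every level, unreleased tethers satisfy $|p_t|\le1/2$, and a release happens at a displacement $p_t^*$ with $1/8\le|p_t^*|\le1/2$.

**4.3 The Error of Freezing.** Consider one round. Let $\bar y$ be its starting position, let $\bar F=F_\theta(\bar y)$ at that time, and let $F'$ be the function of the call made in Step 3. In this subsection, $e$ ranges over the arcs frozen in Step 2. Put

$$\operatorname{err}_e(y):=\begin{cases}D_e(y,\bar y)&\text{while $e$ is frozen,}\\ D_e(y,\bar y)-D_e(y,y^*)&\text{once $e$ has been released at position $y^*$.}\end{cases}$$

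In the second case, $\operatorname{err}_e$ is affine. Let $U$ be the total energy of the tethers of this round and their twins. At any time during Step 3, we have the identity of functions

$$F_\theta-\bar F=F'-U+\sum_e\operatorname{err}_e.\tag{4.1}$$

Initially, this is the expansion of $F_\theta$ at $\bar y$. Releasing an older tether adds the same terms to both sides. Releasing a tether of this round leaves both sides unchanged.

For a tether of this round, let $\Psi_t=h(p_t)$ before its release and $\Psi_t=h(p_t)+h(p_t-p_t^*)$ afterwards. For an arc $e$ held by $t$ and $t'$, put

$$\Psi_e=\Psi_t+\Psi_{t'},\qquad\rho_e=\min(1,\sqrt{\Psi_e}),\qquad\text{and let}\quad\Psi=\eta^2\sum_e\Psi_e.$$

By (2.2), we have

$$\rho_e(|p_t|+|p_{t'}|)\le3\Psi_e.\tag{4.2}$$

LEMMA 4.3. *For a suitable absolute constant $C$, the following hold at the current position throughout Step 3. Here $\lambda$ is the width of the group concerned.*

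*(a) The derivative of $\operatorname{err}_e$ with respect to the stretch has absolute value $\mathcal O(\eta\rho_e/\lambda)$. The forces of a tether and its twin have absolute value $\mathcal O(C\eta/\lambda)\sum\rho_e$, summed over the arcs that the tether holds.*

*(b) $F_\theta\le\bar F+F'-\Psi$.*

*Proof.* The stretch of $e$ differs from its value at $\bar y$ by $\eta\lambda|p_t-p_{t'}|$. While $e$ is frozen, $|p_t-p_{t'}|\le\min(1,2\rho_e)$, so Lemma 4.1(b) bounds the derivative by $32\eta\rho_e/\lambda$.

After the release of $e$, the derivative keeps the value it had at that moment, which is at most $16\eta/\lambda$ in absolute value. A released tether has $\Psi_t\ge h(p_t^*)/2\ge1/128$ by (2.1), so $\rho_e\ge1/12$ in this case. The bound for tethers and twins is Lemma 4.1(c). This proves (a).

The function $\operatorname{err}_e$ is convex and at most zero at $\bar y$. Its current value is thus at most its current derivative times the change in stretch. By (a) and (4.2), $\sum_e\operatorname{err}_e\le c_1\Psi$ for a constant $c_1$ that does not depend on $C$. Lemma 4.1(a) gives $U\ge C\Psi/4$. Choose $C\ge4(c_1+1)$ and apply (4.1). □

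LEMMA 4.4. *At all times, every running call satisfies $F\le F_\theta\le0$ at the current position, and this position is polynomially bounded.*

*Proof.* We use induction over time. When a call starts, both values are zero. If $F_\theta\le0$ and $\theta<1$, then $A\ge0$ implies $\langle g,y-y^0\rangle\le0$. Hence $F\le F_\theta$, and lowering $\theta$ does not increase $F_\theta$. A move preserves the claim on level $J$ by Lemma 4.2(a). Lemma 4.3(b) then carries it to levels $J-1,\dots,0$, since $\bar F\le0$.

Chaining these inequalities gives $-W\le\Phi\le-\Psi\le0$ for every running round. The inequality $\Phi\le0$ bounds the positions of the vertices. The inequality $\Psi\le W\le n^{\mathcal O(1)}$ bounds the displacements, and hence the positions of the hubs. □

In particular, there are $\mathcal O(\log n)$ groups in Step 2, and a list contains $\tilde{\mathcal O}(n)$ terms other than arcs. Forces are polynomially bounded by Lemma 4.1(c), so $\|g\|_1$ grows by at most a fixed polynomial amount per level. None of these bounds depends on the number of stages or rounds.

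We can therefore fix $R=n^{\mathcal O(1)}$, with $R\ge\max(n,n^c,100)$, that bounds $\|y\|_\infty$, $\|g\|_1$, $\|\nabla F_\theta\|_1$ and $\sum_t\max_s\kappa_t(s)$ in every call.

**4.4 Convergence.** A single round need not close much of the distance to the minimum, because the width of an arc may have to grow by a large factor. We show that a block of rounds does.

LEMMA 4.5. *For suitable $\eta$ and $T$, every stage on level $j$ ends with $\|\nabla F_\theta\|_1\le\zeta_j/2$. Consequently, every call on level $j$ ends with $\|\nabla F\|_1\le\zeta_j$.*

*Proof.* The second claim follows from the first, since finally $\theta\|g\|_1\le\zeta_j/2$. For $j=J$, the first claim is Lemma 4.2(c). Let $j<J$, and assume both claims for level $j+1$.

Fix a stage. Let $y^r$ and $F^r$ be the position and the function $F_\theta$ after Step 1 of round $r=0,\dots,T-1$. The index $T$ refers to the end of the stage. Put

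$$\pi_r=F^r(y^r)-F^{r+1}(y^{r+1}),\qquad\mathcal D^r(q)=\sum_eD_e(q,y^r),$$

where the sum runs over the arcs of $F^r$. By Lemmas 4.3(b) and 4.4, $\Psi\le\pi_r$ at the end of round $r$. We claim that every $q$ with $\|q\|_\infty\le2R$ satisfies

$$F^{r+1}(y^{r+1})-F^{r+1}(q)+\mathcal D^{r+1}(q)\le\tfrac12\mathcal D^r(q)+c_2Q\pi_r+\xi,\tag{4.3}$$

where $c_2$ is a constant and $\xi=4R\zeta_{j+1}$.

Expanding $F^{r+1}$ at $y^{r+1}$ shows that the left side is at most $\langle\nabla F^{r+1}(y^{r+1}),y^{r+1}-q\rangle$. To estimate this, extend $q$ to the hubs of round $r$. In the group of width $\lambda$, take $x=(q-y^r)/\lambda$, and place the hub of $Y$ at $\lambda z$ for an optimal $z$ in $\mathcal S_Y(x)$. These coordinates are at most $3R$ in absolute value.

Let $\tilde p_t$ be the displacements at the extended position. By (3.1), (2.1) and Lemma 4.1(a),

$$\sum_e\big(h(\eta\tilde p_t)+h(\eta\tilde p_{t'})\big)\le16Q\,\mathcal D^r(q),\tag{4.4}$$

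where $t,t'$ hold $e$.

Now differentiate (4.1) at the end of round $r$. The gradient of $F'$ contributes at most $\xi$ to the inner product. By Lemma 4.3(a), the remaining parts contribute at most

$$c_3\eta^2\sum_e\rho_e\big(|p_t|+|p_{t'}|+|\tilde p_t|+|\tilde p_{t'}|\big)$$

for an absolute constant $c_3$. The summands with $p$ total $\mathcal O(\Psi)$ by (4.2). For the others, put $\tau=1/(32Q)$ and choose $\eta\le\tau/c_3$. Then (2.2) gives

$$c_3\eta\rho_e\cdot|\eta\tilde p_t|\le c_3^2\eta^2\Psi_e/\tau+\tau h(\eta\tilde p_t).$$

By (4.4), these summands total at most $\mathcal O(Q\Psi)+\frac12\mathcal D^r(q)$. This proves (4.3).

Let $\Delta^r=F^r(y^r)-\min F^r(q)\ge0$, with the minimum taken over $\|q\|_\infty\le2R$. Consider a block of rounds from $r_0$ to $r_1$, and let $q$ attain the minimum for $F^{r_1}$. The functions $F^r$ increase pointwise with $r$, while the values $F^r(y^r)$ decrease. Therefore

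$$F^r(y^r)-F^r(q)\ge\Delta^{r_1}\quad(r\le r_1),\qquad\sum_{r_0\le r<r_1}\pi_r\le\Delta^{r_0}-\Delta^{r_1}.$$

Iterating (4.3) through the block yields

$$\Delta^{r_1}\le2^{r_0-r_1}\mathcal D^{r_0}(q)+c_2Q(\Delta^{r_0}-\Delta^{r_1})+2\xi.$$

Since $\mathcal D^{r_0}(q)\le18R^3$, blocks of length $\mathcal O(\log(R/\xi))$ make the first summand at most $\xi$. We then have

$$\Delta^{r_1}-3\xi\le\frac{c_2Q}{1+c_2Q}\,(\Delta^{r_0}-3\xi).$$

As $\Delta^0\le3R^2$, some $T=\mathcal O(Q\log^2(1/\zeta_J))$ ensures $\Delta^T\le4\xi$.

Finally, move each coordinate of $y^T$ by $\sigma=\zeta_j^2$ against the sign of the gradient. This lowers $F^T$ by at least $\sigma\|\nabla F^T\|_1-2R\sigma^2$. Since $\xi=4R\sigma^2$, we conclude that $\|\nabla F^T(y^T)\|_1\le18R\sigma\le\zeta_j/2$. □

**4.5 Runtime Analysis.** The *gain* of a call is the final value of $-F$. The next lemma explains the small increments: the stages of a call together perform only about a $1/k_j$ fraction of its gain as descent.

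LEMMA 4.6. *Consider a call on level $j$ with gain $W'$.*

*(a) The decreases of $F_\theta$ within its stages sum to at most $W'/k_j+1$.*

*(b) The tethers released by this call itself, rather than by its descendants, hold $\tilde{\mathcal O}(W'+k_j)$ arcs in total, counted with multiplicity.*

*Proof.* Let stage $i=1,\dots,S$ have parameter $\theta_i$, lead from $y_{i-1}$ to $y_i$, and decrease $F_{\theta_i}$ by $\pi_i\ge0$. Put $\theta_0=1$ and $d_i=\langle g,y_{i-1}-y_i\rangle$. Let $B_i\ge0$ be the sum of $D_t(y_i,y_{i-1})$ over the terms present before the stage, plus the energy at $y_i$ of the terms added during it.

During stage $i$, the current value of $F_{\theta_{i-1}}$ rises by $(\theta_{i-1}-\theta_i)d_i-\pi_i$. Its gradient at $y_{i-1}$ has norm at most $\zeta_j/2$, so this rise is at least $B_i-R\zeta_j$. Since $k_j\le\theta_i/(\theta_{i-1}-\theta_i)\le2k_j$, we obtain

$$\theta_id_i\ge k_j(\pi_i+B_i)-2k_jR\zeta_j.$$

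In the same stage, the current value of $F$ falls by $\pi_i+\theta_id_i$. Summation gives

$$\sum_i(\pi_i+B_i)\le W'/k_j+2SR\zeta_j\le W'/k_j+1,\tag{4.5}$$

which proves (a).

For (b), we may assume $j\ge1$. Suppose the call releases $t$ in stage $i$. When the call started, we had $|p_t|<b_{j-1}$, because $t$ was either new or had just passed Step 1 of the parent. At the release, $|p_t^*|\ge b_j$.

Consider the displacements of $t$ at $y_0,\dots,y_i$, followed by $p_t^*$. The consecutive differences of this sequence have total absolute value at least $1/(8J)$. By the Cauchy–Schwarz inequality, their $h$-values sum to at least $1/(64J^2(S+1))$.

At $y_0,\dots,y_{i-1}$, the tether is unreleased and has width at most $\frac32\lambda_t^0$. By Lemma 4.1(a), it contributes $\Omega(w_t)$ times the first $i$ of these $h$-values to $B_1,\dots,B_i$. Its twin contributes $\Omega(w_t)$ times the last one to $B_i$. So $t$ and its twin account for $\Omega(w_t/(J^2S))$ in $\sum_iB_i$.

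The tether holds at most $w_t/\eta^2$ arcs, and $S=\tilde{\mathcal O}(k_j)$. Claim (b) now follows from (4.5). □

*Proof (Theorem 4.1).* Correctness follows from Lemmas 4.4 and 4.5. We compute the star covers with exponent $\epsilon/2$. The total number of calls, stages and rounds is at most

$$2^{2^J}(\log n)^{\mathcal O(J)}=n^{o(1)}.$$

Let $W_j$ be the total gain on level $j$, so that $W_0\le W$. By Lemma 4.3(b), the gain of a call is at most the decrease of its parent's function $F_\theta$ in that round. Lemma 4.6(a) thus gives $W_{j+1}\le W_j/k_j+n^{o(1)}$, and hence

$$W_j\le2W/2^{2^j}+n^{o(1)}.$$

A call on a level $j\ge1$ starts without arcs. It receives arcs only through releases made by itself or its descendants. By Lemma 4.6(b), the final lists of all calls on level $j$ together contain

$$M_j=\tilde{\mathcal O}\big(W/2^{2^j}\big)+n^{o(1)}$$

arcs. The same lemma bounds the time for all releases by $\tilde{\mathcal O}(W)+n^{o(1)}$. On level 0, we have $M_0=m$ and $k_0=2$.

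Apart from releases and the recursive call, a round with $m'$ arcs takes $\tilde{\mathcal O}(m'+n^{1+\epsilon/2})$ time. Level $j<J$ therefore takes time

$$\tilde{\mathcal O}(k_jM_j)+n^{1+\epsilon/2+o(1)}=\tilde{\mathcal O}(m+W+n^{1+\epsilon}).$$

By Lemmas 4.2(c) and 4.6(a), level $J$ takes $\tilde{\mathcal O}(\alpha^4(M_J+W_J))+n^{1+o(1)}$ time. This is $\tilde{\mathcal O}(W)+n^{1+o(1)}$ by the choice of $J$.

All moves are multiples of $2^{-\tilde{\mathcal O}(1)}$ (Appendix B). Forces are piecewise linear with dyadic coefficients, and each level multiplies its vector by a number $1-\theta$ with $\tilde{\mathcal O}(1)$ bits. Our arithmetic is thus exact on $\tilde{\mathcal O}(1)$ bits. □

## 5 Maximum Flows and Minimum-Cost Flows

We apply Theorem 4.1 within a standard path-following scheme.

*Proof (Theorem 1.1).* By the usual reductions, it suffices to find a minimum-cost circulation in a loopless network with capacities $u_e$ and costs $\operatorname{cost}(e)$. Let OPT be its cost.

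Choose an integer $K=n^{\mathcal O(1)}$ that exceeds $n$ times every absolute cost. Add a root, joined to every vertex in both directions by arcs of capacity one and cost $K$. Cycles through the root have positive cost, so the optimal circulations do not change. Split every arc into $\mathcal O(\log n)$ parallel arcs whose capacities are powers of two. From now on, $m$ and $n$ refer to this network.

For a power of two $\mu$, turn arc $e$ into a term with weight one, center $\operatorname{cost}(e)/\mu$ and base width $4/u_e$. Put $\sigma_e=s_e-c_e$ and

$$f_e:=u_e/2+D_e'(s_e,c_e),\qquad\Phi_\mu(y):=\sum_e\big(u_e\sigma_e/2+D_e(s_e,c_e)\big).$$

Then $\nabla\Phi_\mu$ is the vector of net inflows of $f$. By Lemma 4.1(c), we have $0<f_e<u_e$. Moreover, $f_e$ is within $4/(4/u_e+|\sigma_e|)$ of $u_e$ if $\sigma_e\ge0$, and of zero otherwise. With $L_\mu(y):=\sum_eu_e\max(\sigma_e,0)$, this gives

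$$0\le L_\mu-\Phi_\mu\le4\sum_e\ln(1+u_e|\sigma_e|/4),\qquad\sum_ef_e\sigma_e\ge L_\mu-4m.\tag{5.1}$$

By linear programming duality, $\min L_\mu=-\mathrm{OPT}/\mu$.

All values of $\mu$ and $1/\mu$ below are polynomially bounded. Normalize positions at the root. The root arcs imply $L_\mu(y)\ge\|y\|_\infty-K/\mu$. By (5.1), the positions with $\Phi_\mu\le\min L_\mu+mn$ are therefore polynomially bounded. On them, $L_\mu-\Phi_\mu\le Z$ for some $Z=\mathcal O(m\log n)$. We may assume $2Z+2\le mn$.

Start with $y=0$ and $\mu\ge\sum_eu_e|\operatorname{cost}(e)|$. We maintain the invariant

$$L_\mu(y)\le\min L_\mu+2Z+2.$$

Under it, Theorem 4.1 applies to $\Phi_\mu$ minus its current value, with $W\le3Z+2$. For large enough $c$, the resulting position has $\Phi_\mu\le\min\Phi_\mu+1$, and hence $L_\mu\le\min L_\mu+Z+1$. Halving $\mu$ and doubling $y$ doubles $L_\mu$ and restores the invariant.

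We stop after the first minimization with $\mu\le1/(16m)$, which takes $\mathcal O(\log n)$ iterations. For large enough $c$, we then have $|\langle\nabla\Phi_\mu,y\rangle|\le1$ and $\|\nabla\Phi_\mu\|_1\le1/(4K)$. Since

$$\sum_ef_e\sigma_e=\langle\nabla\Phi_\mu,y\rangle-\operatorname{cost}(f)/\mu,$$

(5.1) yields $\operatorname{cost}(f)\le\mathrm{OPT}+(4m+1)\mu\le\mathrm{OPT}+1/2$.

Add a second copy of the root arcs, which leaves OPT unchanged, and use it to cancel the net inflows. This gives a feasible circulation of cost at most $\mathrm{OPT}+3/4$. With integer capacities, a fractional circulation can be rounded to an integral one of no greater cost, deterministically and with $\mathcal O(m\log n)$ operations [14]. The rounded circulation has integer cost, so it is optimal and avoids the root. □

## 6 Preprocessing and Pseudoarboricity

LEMMA 6.1. (BLUMENSTOCK [2, LEMMA 6.3]) *In $\mathcal O(m)$ time, repeatedly deleting vertices of degree below a suitable threshold $d\le d^*$ turns a simple graph into a subgraph $G'=(V',E')$ with the same value of $d^*$ and with $|V'|\le4|E'|/d^*$.*

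*Proof (Theorem 1.2).* Compute $G'$. Goldberg's method [3] finds a densest subgraph of $G'$, and hence of $G$, with $\mathcal O(\log n)$ maximum flows. The networks have $|V'|+2$ nodes and $\mathcal O(|E'|)$ arcs, and their capacities scale to polynomially bounded integers.

One further flow, in the re-orientation network of [2, Section 3.3], orients $G'$ with maximum indegree $\lceil d^*\rceil$. Orient every remaining edge towards the end that was deleted first. A deleted vertex then has indegree less than $d^*$.

Give the edges entering each vertex distinct colors from $\{1,\dots,\lceil d^*\rceil\}$. Each color class has indegree at most one and is thus a pseudoforest.

By Theorem 1.1, the total time is $\tilde{\mathcal O}(m+(m/d^*)^{1+\epsilon})$. Since $m/d^*\le n$, the second summand is at most $mn^{\epsilon}/d^*$. This is at most $m$ if $d^*\ge n^{\epsilon}$. □

## 7 Conclusion and Outlook

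Exact flows with polynomially bounded integer data can be computed in near-linear time without randomness once $m\ge n^{1+\epsilon}$. For pseudoarboricity and the densest subgraph, it suffices that one subgraph has density at least $n^{\epsilon}$.

We do not improve the deterministic bound for sparse graphs. Our polylogarithmic factors are large, and we make no claim about practical performance. The dependence of their exponent on $\epsilon$ comes only from the star covers. A construction in $\tilde{\mathcal O}(m)+n^{1+o(1)}$ time with a fixed polylogarithmic $Q$ would give the same time bound for flows.

## A Inequalities

*Proof (Lemma 2.1).* Shift $x$ so that zero is a median with respect to the degrees. Put $\psi(a)=\operatorname{sgn}(a)h(a)$ and $S=\sum_v\deg(v)h(x_v)\ge\mathcal S_Y(x)$. Integrating the expansion inequality over the level sets of $\psi(x)$ gives

$$\phi S\le\sum_{uv\in Y}|\psi(x_u)-\psi(x_v)|.$$

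For an edge $uv$, let $r=\min(1,\max(|x_u|,|x_v|))$, so that $r^2\le h(x_u)+h(x_v)$. By (2.2) with $\tau=8/\phi$,

$$|\psi(x_u)-\psi(x_v)|\le2r|x_u-x_v|\le\phi r^2/2+(8/\phi)\,h(x_u-x_v).$$

Hence $\phi S\le\phi S/2+(8/\phi)\mathcal E_Y(x)$. □

*Proof (Lemma 4.1).* The width is 1-Lipschitz, so $\kappa_t(s)\ge w_t/(\lambda_t(a)+|s-a|)^2$. Integrating twice gives

$$D_t(s,a)\ge w_t\big(|x|-\ln(1+|x|)\big)\ge\frac{w_tx^2}{2(1+|x|)}\ge\frac{w_th(x)}4.$$

For (b), note that $\bar\lambda_t(s)\ge\lambda_t(s)/2\ge\lambda_t(a)/4$.

For (c), the curvature is at most $w_t/(\lambda_t^0)^2$. Its integral over either side of the center is $\sum_{i\ge0}w_t/(2^i\lambda_t^0)=2w_t/\lambda_t^0$. The part of this integral beyond $s$ is positive, and it is at most $4w_t/\lambda_t(s)$ because $\kappa_t\le4w_t/\lambda_t^2$. □

## B The Bottom Level

*Proof (Lemma 4.2).* All weights are at least $\eta^2$. We work in phases with parameters $\rho=\eta/16,\eta/32,\dots$. In each phase, $\delta$ is the largest power of two not exceeding $\rho/(512\alpha)$.

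Every term stores a stretch $\tilde s_t$ and the number $\ell_t$ obtained by rounding $\sqrt{w_t}/\lambda_t(\tilde s_t)$ down to a power of two. We use Theorem 2.2 with the positions as potentials and one edge of capacity $\ell_t/\delta$ per term. The vector $\tilde g$ is the gradient of $F_\theta$ with all forces evaluated at the stored stretches.

To *refresh* a term, we read its stretch, reinsert its edge, and update $\tilde g$. If it is an unreleased tether with $|p_t|\ge1/4$, we also release it and insert the new terms. We refresh all terms at the start of a phase, and all returned terms after a toggle.

Before a toggle, $\ell_t|s_t-\tilde s_t|\le\delta$ for every term, and the toggle adds at most $\delta$. Thus, at all times,

$$|s_t-\tilde s_t|\le2\delta/\ell_t\le\lambda_t(\tilde s_t)/100.$$

This proves (b). By Lemma 4.1(b), the curvature on this range is at most $64\ell_t^2$. The stored force therefore differs from the true force by at most $128\delta\ell_t$.

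As long as $\tilde g(X)/\bar u\le-\rho\delta/\alpha$, we toggle by the power of two $\sigma\in(1/(2\bar u),1/\bar u]$. Since $\ell(\partial X)\le\delta\bar u$, the value of $F_\theta$ changes by at most

$$\sigma\tilde g(X)+128\delta\sigma\,\ell(\partial X)\le-\frac{\rho\delta}{2\alpha}+128\delta^2\le-128\delta^2.$$

This proves (a). The approximation guarantee also implies $\bar u\le\alpha\operatorname{cap}(\partial X)$, so $\sigma\ge2^{-\tilde{\mathcal O}(1)}$.

When the condition fails, the phase ends. Every node set $X'$ then satisfies $|\tilde g(X')|\le\rho\,\ell(\partial X')$, and the true gradient satisfies the same bound with $2\rho$. Let $q$ be any position, and let $x_t$ be the change of the stretch of $t$ from $y$ to $q$, divided by its current width. Integration over the level sets of $q-y$ gives

$$|\langle\nabla F_\theta(y),q-y\rangle|\le3\rho\sum_t\sqrt{w_t}\,|x_t|.$$

By Lemma 4.1(a), and by (2.2) with $\tau=w_t/4$,

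$$F_\theta(q)-F_\theta(y)\ge\sum_t\big(w_th(x_t)/4-3\rho\sqrt{w_t}\,|x_t|\big)\ge-36\rho^2N.$$

Later releases only increase $F_\theta$. The next phase thus decreases its value by at most $36\rho^2N$, and so it makes $\mathcal O(\alpha^2N)$ toggles. The first phase makes $\mathcal O(\alpha^2\pi/\eta^2)$ toggles. Including the refreshes, a toggle takes $\tilde{\mathcal O}(\alpha^2)$ amortized time.

At the end of a phase, the bounds for single nodes give $\|\nabla F_\theta\|_1\le4\rho\sum_t\ell_t\le\rho\,n^{\mathcal O(1)}$. Hence $\tilde{\mathcal O}(1)$ phases suffice for (c). □
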